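# Signature Table Systems and Substitution

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A short proof is given of the characterization theorem of Biermann, Fairfield, and Beres. In a tree of finite tables which reads each variable once, the alphabet sizes of an irreducible system are the row multiplicities of the function computed. Each table below the top is made to overwrite part of the input without changing the value of the function, so no consistency condition between tables has to be proved. For equally probable inputs, the same construction gives an error bound when rows are grouped only approximately.**

## I. Introduction

Signature tables were developed as evaluation mechanisms for checker playing programs (Griffith [1], Samuel [2]). Their power was determined by Biermann, Fairfield, and Beres [3], who showed that the number of symbols needed at each table is the number of distinct rows in an associated matrix. Related results occur in switching theory (Ashenhurst [4], Curtis [5]), in the minimization of tree automata (Brainerd [6], Kozen [7]), and in the study of decision diagrams (Bova and Szeider [8], Capelli *et al.* [9], Berkholz, Micun, and Razgon [10]). It is easy to see that no table can have fewer symbols than there are distinct rows. The work lies in reaching this bound at all tables at once, and it is usually done by showing that the row classes at one level fit together with those at the next.

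This paper gives a proof in which that step does not occur. The output symbols of a table are taken to be settings of the variables beneath it. A computation then becomes a series of substitutions in the input, none of which changes the value of the function. We state the theorem and illustrate the construction, compare it with earlier arguments, and finally apply it to noisy data, where the classes at different levels need not fit together at all. The proofs use no outside results.

## II. The Characterization of Irreducible Systems

Let $A=\{x_1,\cdots,x_n\}$ be a set of variables, each with a finite nonempty alphabet. A *signature table schema* $T$ is a finite rooted tree of blank tables $t_w$ with top table $t_1$. The inputs of a table are the outputs of the tables $t_{w1},t_{w2},\cdots$ immediately below it, together with any variables which it reads directly. Each variable is read directly by exactly one table. The *base set* $S_w$ consists of the variables read at or below $t_w$. Thus $S_1=A$, and $S_w$ is the disjoint union of $S_{w1},S_{w2},\cdots$ and the direct inputs of $t_w$.

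An *instantiation* of $T$, or *system*, gives each $t_w$ a finite output alphabet, of size $n_w$, and an output for every combination of its inputs. It computes a function by evaluating the tables from the bottom up. A system computing $f$ is *reducible* if another instantiation of $T$ computes $f$ with sizes $n'_w\le n_w$ for all $w$, at least one inequality being strict. Otherwise it is *irreducible*.

A *setting* of $S\subseteq A$ gives a value to each variable in $S$. The *characterization matrix* $M(f,S)$ has a row for each setting $a$ of $S$, a column for each setting $b$ of $A-S$, and entries $f(a,b)$. The number of distinct rows is written $\operatorname{Rowmult}(M(f,S))$. In particular, $M(f,A)$ has one column, and its row multiplicity is the number of values taken by $f$.

*Theorem 1 (Biermann, Fairfield, and Beres [3]):* Let $T$ be a schema and $f$ a function of its variables. Then $f$ is computed by an irreducible instantiation of $T$ with alphabet sizes $n_w$ if and only if

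$$n_w=\operatorname{Rowmult}(M(f,S_w))\quad\text{for every } w.$$

The proof is given in the Appendix. It allows any finite alphabets, any number of inputs to a table, and any mixture of direct inputs with inputs from other tables. The convention that each variable is read once is implicit in [3], and the theorem needs it. If a binary $x_1$ were read by both $t_1$ and $t_{11}$, then $f=x_1$ could be computed with $n_{11}=1$ although the row multiplicity is two.

The construction can be seen in an example. Let $f=(x_1\oplus x_2\oplus x_3)\wedge x_4$, and let $T$ be a chain of three tables with $S_{111}=\{x_1,x_2\}$ and $S_{11}=\{x_1,x_2,x_3\}$. Each of these two base sets gives two distinct rows, one for the settings of even parity and one for those of odd parity. We choose one setting to represent each row, say 00 and 01 for $S_{111}$, and 110 and 100 for $S_{11}$. A nontop table joins its inputs into a single setting and returns the representative with the same row. The top table joins its inputs and applies $f$. The result appears in Fig. 1.

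| Inputs to $t_{111}$ | Output | Inputs to $t_{11}$ | Output | Inputs to $t_1$ | Output |
|:-:|:-:|:-:|:-:|:-:|:-:|
| 0, 0 | 00 | 00, 0 | 110 | 110, 0 | 0 |
| 0, 1 | 01 | 00, 1 | 100 | 110, 1 | 0 |
| 1, 0 | 01 | 01, 0 | 100 | 100, 0 | 0 |
| 1, 1 | 00 | 01, 1 | 110 | 100, 1 | 1 |

Fig. 1. A system whose internal symbols are settings of its own variables.

If each nontop table writes its output over its inputs, the input 1111 is transformed as follows:

$$1111\ \longrightarrow\ \underline{00}11\ \longrightarrow\ \underline{100}1 .$$

All three words have $f=1$, and the top table reports this value for the last of them. Notice that neither representative for $S_{11}$ begins with a representative for $S_{111}$. The choices at different tables need no coordination.

## III. Comparing the Proof with Earlier Methods

The lower bound on $n_w$ is the usual one, as in [3] and [9]. The difference lies in showing that the bound is attained.

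In [3], symbols are names of rows, and each setting of $S_w$ prescribes an output for the line of $t_w$ which it reaches. Many settings reach the same line, so their prescriptions must be shown to agree. This consistency check is the longest part of that proof, and it is written out for a table with two lower tables and no direct inputs. For tree automata, the corresponding step is the proof that the Myhill–Nerode relation is a congruence [6], [7]. For Boolean functions on binary trees, Bova and Szeider [8, Lemmas 2–4] show that each row class is a disjoint union of products of lower classes and then argue by induction up the tree. Capelli *et al.* [9, Theorem 8] instead merge interchangeable symbols in a given diagram, and show that a merge is available at the highest node where the bound is exceeded.

The closest construction is that of Berkholz, Micun, and Razgon [10, Theorem 13], again for Boolean functions on binary trees. Their algorithm stores a representative for each class, joins representatives from the two lower nodes, and merges the results which have equal rows. The idea of joining representatives is therefore already present there. Their correctness argument shows inductively that the symbols at every node describe the row classes, using the fact that a product of lower classes lies within one class.

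The present proof needs neither the consistency check nor a description of which settings produce which intermediate symbols. A line of a table *is* a single setting, so it receives a single output by definition. Correctness follows from one invariant, the value of $f$ on the whole input, and preserving this invariant is just what equality of two rows means. The same system also serves as the reduction of every larger system, so no procedure for merging symbols is needed.

Replacing part of an object by an equivalent part is an old device. It is used within the consistency check of [3], and it is the basis of recognition by graph reduction (Arnborg *et al.* [11]). A linear counterpart, with one projection applied for each node of a tree, occurs in tensor approximation (Grasedyck [12]). The contribution here is the observation that the substitutions can themselves serve as the tables, which leaves only the invariant to check.

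## IV. An Application to Noisy Data

The learning method of [3, Section V] groups rows which are similar but not identical. Groupings made separately at different tables need not be consistent, so the construction by names of classes may prescribe several outputs for one line. The construction by substitution is unaffected.

Suppose the settings of each nontop $S_w$ are divided in any way into $n_w$ nonempty groups. Choose an input $(a,b)$ uniformly, where $a$ sets $S_w$, and then choose $a'$ uniformly from the group of $a$. The *disagreement* of the grouping is

$$\delta_w=\Pr[f(a,b)\ne f(a',b)].$$

*Theorem 2:* For any such groupings, $T$ has an instantiation with nontop alphabet sizes at most $n_w$, and with top outputs among the values of $f$, which differs from $f$ on at most a fraction $\sum_{w\ne1}\delta_w$ of all inputs.

The proof is in the Appendix. The bound is analogous to the one in [12], where the errors of separate projections are accumulated. It assumes that $f$ is completely specified and that all inputs count equally.

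## V. Conclusion

The characterization of signature table systems follows from two observations. A table must distinguish settings with different rows, and a setting may be replaced by any other with the same row. When the tables are built to carry out these replacements, nothing has to be proved about the relation between row classes at different levels. For the same reason, the construction continues to work, with a bounded error on equally probable inputs, when the classes are only approximate.

## Appendix

*Proof of Theorem 1:* Write $r_w=\operatorname{Rowmult}(M(f,S_w))$.

1) *In any system computing $f$, table $t_w$ produces at least $r_w$ symbols.* The variables in $S_w$ determine the output of $t_w$, and they affect the rest of the system only through that output. Settings with different rows must therefore produce different symbols.

2) *Some system computes $f$ with alphabet sizes $r_w$.* For each nontop $t_w$, choose one setting of $S_w$ to represent each distinct row of $M(f,S_w)$, and let these $r_w$ settings be its output alphabet. Any combination of inputs to a table $t_w$ now forms a setting $a$ of $S_w$. Let a nontop table output the representative with the same row as $a$. Let the top table output $f(a)$, which is one of $r_1$ values.

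To evaluate this system, write the input on a tape with one cell for each variable. Take the nontop tables from the bottom up, letting each read the cells $S_w$ and write its output back into them. Each cell is visited by the tables on the path from its variable to the top, in that order, so every table reads its proper inputs. A step changes the tape from $(a,b)$ to $(a',b)$, where $a$ and $a'$ have the same row, and so $f(a,b)=f(a',b)$. Hence the top table, which applies $f$ to the final tape, returns the value of $f$ on the original input.

By 1), the system in 2) is irreducible, and it is a reduction of every system for $f$ whose sizes are not exactly the $r_w$. This proves both directions. ∎

It does not matter whether alphabet size counts the declared symbols or only those which occur, since by 1) the system in 2) uses all of its symbols. The nontop symbols may afterward be renamed $0,1,\cdots,r_w-1$.

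*Proof of Theorem 2:* Choose one representative uniformly from each group, all choices being independent. Build the system as in 2), except that a nontop table outputs the representative of the group containing $a$. Evaluate it, in a fixed bottom-up order, on an independent uniform input.

Just before the step for $t_w$, the tape $(a,b)$ depends only on the input and on the representatives of earlier tables. Given this tape, the replacement $a'$ is therefore uniform in the group of $a$. Suppose the tape is uniform over its $N$ possible contents before the step. Then the step changes the value of $f$ with probability $\delta_w$. The tape is also uniform afterward, since a content $(a',b)$ with $a'$ in a group $G$ has probability

$$\sum_{a\in G}\frac1N\cdot\frac1{|G|}=\frac1N .$$

The tape starts uniform, so this applies at every step. The system can err only if some step changes the value of $f$, which has probability at most $\sum_{w\ne1}\delta_w$. The probability of error is an average over the choices of representatives, so at least one choice meets the bound. ∎

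## References

[1] A. K. Griffith, "A comparison and evaluation of three machine learning procedures as applied to the game of checkers," *Artificial Intell.*, vol. 5, pp. 137–148, 1974.

[2] A. Samuel, "Some studies in machine learning using the game of checkers II. Recent progress," *IBM J. Res. Develop.*, vol. 11, pp. 601–617, 1967.

[3] A. W. Biermann, J. R. C. Fairfield, and T. R. Beres, "Signature table systems and learning," *IEEE Trans. Syst., Man, Cybern.*, vol. SMC-12, pp. 635–648, 1982.

[4] R. L. Ashenhurst, "The decomposition of switching functions," *Ann. Comput. Laboratory Harvard Univ.*, vol. 29, pp. 74–116, 1959.

[5] H. A. Curtis, *A New Approach to the Design of Switching Circuits*. Princeton, NJ: D. Van Nostrand, 1962.

[6] W. S. Brainerd, "The minimalization of tree automata," *Inform. Contr.*, vol. 13, pp. 484–491, 1968.

[7] D. Kozen, "On the Myhill–Nerode theorem for trees," *Bull. EATCS*, vol. 47, pp. 170–173, 1992.

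[8] S. Bova and S. Szeider, "Circuit treewidth, sentential decision, and query compilation," arXiv:1701.04626, 2017.

[9] F. Capelli, Y. Choi, S. Mengel, M. Muñoz, and G. Van den Broeck, "A canonical generalization of OBDD," arXiv:2604.05537, 2026.

[10] C. Berkholz, M. Micun, and I. Razgon, "Restructuring tree decision diagrams," arXiv:2609.21842, 2026.

[11] S. Arnborg, B. Courcelle, A. Proskurowski, and D. Seese, "An algebraic theory of graph reduction," *J. ACM*, vol. 40, pp. 1134–1164, 1993.

[12] L. Grasedyck, "Hierarchical singular value decomposition of tensors," *SIAM J. Matrix Anal. Appl.*, vol. 31, pp. 2029–2054, 2010.
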